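# Best Arm Identification When Each Trial Is the Next One's Biased Offline Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a sequence of fixed-confidence best arm identification (BAI) trials. Between trials the means drift within known bounds, so each trial's samples become biased offline data for all later trials. How much could be saved by knowing the future trials in advance? We show that the optimal asymptotic competitive ratio is exactly 2. Our algorithm, LUCB-R, attains it without any planning, under a finite-confidence bound with no explicit dependence on the number of trials. In contrast, choosing the optimal allocation in each trial can lose a factor $1+\sqrt{k-1}$ with $k$ arms. We also characterize the complexity of every sequence without initial data, up to a universal constant, by a weighted packing number. This number depends on the direction of the drift: rising means can be order $k$ times cheaper than falling means with the same gaps and bias bounds.

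## 1 Introduction

In fixed-confidence BAI, a decision maker (DM) samples arms until she can name the best one with error probability at most $\delta$. Yang, Tan and Cheung (2025) let her start from offline data whose means are within known bounds $V(i)$ of the online means. Their algorithm, LUCB-H, uses these data to shorten a single trial.

Offline data are often the product of earlier trials. A platform repeats its comparison of recommenders every week, and a clinical network tests changing shortlists of treatments. Each sample then serves both the current trial and, with growing bias, the later ones.

Two extremes are easy. Suppose there are $M$ trials with the same gaps $\Delta_i$. If old samples are useless, the cost is of order
$$M\sum_i\Delta_i^{-2}\log(1/\delta).\tag{1.1}$$
If they are known to be unbiased, the factor $M$ disappears. In between, the value of a sample depends on which arms will be compared later and on how their means will move. The DM knows neither. We ask what this ignorance costs.

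We first give two negative results. Choosing the cheapest sufficient allocation in each trial can lose a factor $1+\sqrt{k-1}$. Moreover, no policy can guarantee a factor below 2 against a policy that knows the entire future.

We then propose LUCB-R (R for reuse), which attains the factor 2. Let $L=\log(1/\delta)$. We define a program $\mathrm{OPT}(\cdot)$ such that every valid policy needs $\mathrm{OPT}(L-\log2.4)$ samples in expectation. LUCB-R needs at most
$$2\,\mathrm{OPT}\Big(\big(\sqrt L+16\sqrt{\log R}\big)^2\Big)+1,\tag{1.2}$$
where $R$ is polynomial in $k$, $L$, the offline sample size and the complexity of the instance. The means, the best arm and the shortlist may all change between trials.

Finally, we show that OPT is asymptotically attainable with knowledge of the future. We also give a formula that extends $\sum_i\Delta_i^{-2}$ to arbitrary sequences.

### 1.1 Related Work

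The closest work treats one trial. From Yang et al. (2025) we take the model of bias and the rule of pulling the two arms with the largest upper confidence bounds, which modifies LUCB (Kalyanakrishnan et al., 2012). Their discrepancy measure also appears in the regret analysis of Cheung and Lyu (2024). For unbiased offline data, Agrawal et al. (2023) extend Track-and-Stop (Garivier and Kaufmann, 2016). Their lower-bound program, for Gaussian arms, is ours with one trial and no bias. Related programs arise in multi-fidelity BAI (Poiani et al., 2024). Proposition 3.1 shows that iterating optimal one-trial allocations does not solve our problem.

Work on drifting bandits has other objectives. Krishnamurthy and Gopalan (2021) minimize regret under a drift limit. Sahu and Wells (2026) find the minimax regret of maintaining precise inference under smooth drift. The preprint arXiv:2612.45596 identifies the best arm at one target time with a fixed budget. Zierahn et al. (2026) allow common shifts that preserve the gaps. To our knowledge, the total cost of a sequence of certified answers has not been compared with the optimum on each drift path.

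Several of our tools are known. A factor 2 for pulling pairs is familiar from top-two sampling (Russo, 2016) and greedy covering (Koufogiannakis and Young, 2013). Separating exploration from verification follows Karnin (2016). Our statistic comes from order-restricted inference (Robertson et al., 1988), and our potential is the queue of Lindley (1952). The lower bound of 2 is a reduction from a vertex cover theorem of Tang and Zhang (2026), which builds on Assadi et al. (2026).

## 2 Formulation

Let $A=\{1,\dots,k\}$ be the set of arms. In trial $t\in\{0,\dots,M\}$, a sample of arm $i$ is an independent draw from $\mathcal N(\mu_t(i),1)$, where $\mu_t(i)\in[0,1]$. Trial 0 is the warm-start phase, which supplies $T_S(i)\ge0$ free samples of arm $i$. Put $T_{\max}=\max_iT_S(i)$.

When trial $t\ge1$ begins, the DM learns a shortlist $A_t\subseteq A$ of at least two arms, and finite bias bounds
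$$V_t(i)\ge|\mu_t(i)-\mu_{t-1}(i)|,\qquad i\in A.$$
She pulls arms of $A$ adaptively and ends the trial by recommending an arm of $A_t$. She is not told the means, the later shortlists, the later bounds or $M$. Let $N_t(i)$ count her pulls of arm $i$ in trial $t$. Her cost is $\tau=\sum_{t\ge1}\sum_iN_t(i)$.

Fix $\delta\in(0,0.4]$ and $L=\log(1/\delta)$. A policy is *$\delta$-PAC* if, on every instance and for every $t$, it recommends a strictly suboptimal arm of $A_t$ with probability at most $\delta$. Costs are evaluated on instances where each $A_t$ has a unique best arm $i_t^*$.

For $s\le t$, put $V_{s,t}(i)=\sum_{u=s+1}^tV_u(i)$ and
$$\eta^\pm_{s,t}(i)=V_{s,t}(i)\pm\big(\mu_s(i)-\mu_t(i)\big).$$
Thus $\eta^+_{0,1}$ is the discrepancy $\eta$ of Yang et al. Both discrepancies are nonnegative and additive over consecutive time intervals. In particular, they are nonincreasing in $s$.

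An *allocation* is an array of reals $n_t(i)\ge0$ with $n_0=T_S$. Its information against the hypotheses $\mu_t(i)\ge y$ and $\mu_t(i)\le y$ is, respectively,
$$I_t^+(i,y;n)=\sum_{s=0}^tn_s(i)\big(y-\mu_t(i)-\eta^+_{s,t}(i)\big)_+^2,$$
$$I_t^-(i,y;n)=\sum_{s=0}^tn_s(i)\big(\mu_t(i)-y-\eta^-_{s,t}(i)\big)_+^2.$$
The allocation is *feasible at level $\Lambda$* if
$$I_t^-(i_t^*,y;n)+I_t^+(j,y;n)\ge2\Lambda\quad\text{for all }t\ge1,\ j\in A_t\setminus\{i_t^*\},\ y\in\mathbb R.\tag{2.1}$$
It suffices to check $y\in[\mu_t(j),\mu_t(i_t^*)]$. Outside this interval one term vanishes, and the other does not decrease as $y$ moves away.

Let $\mathrm{OPT}(\Lambda)$ be the minimum of $\sum_{t\ge1}\sum_in_t(i)$ subject to (2.1). Let $T^*_\theta$ be the same minimum with $\Lambda=1$ and $n_0=\theta\in[0,\infty)^k$, and put $T^*=T^*_0$. Without a warm start, $\mathrm{OPT}(\Lambda)=T^*\Lambda$.

A family of $\delta$-PAC policies is *$\rho$-competitive* if
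$$\limsup_{\delta\to0}\mathbb E[\tau]/L\le\rho\,T^*_\theta$$
for all $k$, all sequences of trials and all $\theta$, when $T_S(i)=\lceil\theta(i)L\rceil$. Section 5 shows that $T_\theta^*L$ is the asymptotic cost of the best $\delta$-PAC policy tuned to the instance.

## 3 Two Impossibility Results

Call an allocation *myopic* if each $n_t$ minimizes $\sum_in_t(i)$ subject to the constraints of trial $t$, given $n_0,\dots,n_{t-1}$. This is the allocation that an optimal one-trial algorithm would track if it received all earlier samples as offline data.

**Proposition 3.1.** *For every $k\ge2$ there are instances with $A_t=A$, constant means and no warm start on which the myopic allocation at level $L$ costs $(1+\sqrt{k-1}-o(1))\,\mathrm{OPT}(L)$ as $M\to\infty$.*

In these instances the best arm's samples expire after each trial, while the other arms' samples last. The myopic allocation keeps buying too many of the perishable ones. A better rule can reduce this loss but cannot remove it.

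**Theorem 3.1.** *No family of $\delta$-PAC policies is $\rho$-competitive with $\rho<2$.*

Both results are proved in Appendix B.

## 4 Design and Analysis of the LUCB-R Algorithm

During trial $t$, list all samples of arm $i$ in chronological order as $X_1,\dots,X_m$, including the offline ones. If $X_r$ comes from trial $s_r$, its bias is at most $b_r=V_{s_r,t}(i)$. Let $p$ be one plus the number of online pulls so far, over all trials, and put
$$g(p)=\log\big(ek(p+T_{\max})\big),\qquad\gamma=\gamma(p)=\sqrt{18g(p)}.$$

Let $K_m=\{w\in\mathbb R^m:0\le w_1\le\dots\le w_m\}$. With $w$ ranging over the probability vectors in $K_m$, define
$$\mathrm{UCB}(i)=\min_w\big\{\langle w,X+b\rangle+\gamma\|w\|_2\big\},\qquad
\mathrm{LCB}(i)=\max_w\big\{\langle w,X-b\rangle-\gamma\|w\|_2\big\}.$$
If $m=0$, these are $+\infty$ and $-\infty$. Up to the choice of $\gamma$, LUCB-H uses two such vectors: uniform weights on the online samples, and uniform weights on all samples. We allow every weighting that favors recent samples.

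For the stopping rule, let
$$\varphi(x)=\max\{\langle w,x\rangle:w\in K_m,\ \|w\|_2\le1\},$$
with $\varphi=0$ when $m=0$. This is the length of the projection of $x$ onto $K_m$, and is computed by isotonic regression. Define
$$Z^+(i,y)=\varphi(y\mathbf 1-X-b),\qquad Z^-(i,y)=\varphi(X-b-y\mathbf 1),$$
$$Z(h,j)=\inf_y\sqrt{Z^-(h,y)^2+Z^+(j,y)^2}.$$
Rescaling $w$ shows that
$$y\le\mathrm{UCB}(i)\iff Z^+(i,y)\le\gamma,\qquad y\ge\mathrm{LCB}(i)\iff Z^-(i,y)\le\gamma.\tag{4.1}$$

**Algorithm 1 (LUCB-R).** In each trial $t$, repeat the following.

1. Let $h$ and $l$ be the arms of $A_t$ with the largest and second largest UCB, breaking ties arbitrarily.
2. If $\mathrm{LCB}(h)\le\mathrm{UCB}(l)$, pull $h$ and $l$.
3. Otherwise, if some $j\in A_t\setminus\{h\}$ has $Z(h,j)\le\sqrt{2L}+\gamma$, pull $h$ and one such $j$.
4. Otherwise, recommend $h$ and end the trial.

A trial may end without a single pull. We call the two pulls in step 2 or step 3 a *round*.

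**Theorem 4.1.** *With probability at least $1-\delta$, LUCB-R makes no wrong recommendation in any trial. Moreover,*
$$\mathbb E[\tau]\le2\,\mathrm{OPT}(L^+)+1,$$
*where $L^+=(\sqrt L+16\sqrt{\log R})^2$ and $R=200\,k(1+T_{\max})\,T^*(1+L)$.*

The proof is in Appendix C. It places the samples of an optimal allocation in one queue per arm, and lets each pull of LUCB-R serve the corresponding queue. A newer sample is never less informative than an older one. Hence an arm with an almost empty queue has nearly all the information that the optimal allocation gives it. Unless the noise is atypical, LUCB-R never pulls two such arms together. Each round therefore removes at least one unit from the queues.

## 5 Lower Bound of Any $\delta$-PAC Algorithm

**Theorem 5.1.**

*(a) For every $\delta$-PAC policy with $\mathbb E[\tau]<\infty$, the allocation $\mathbb E[N_t(i)]$ is feasible at level $L-\log2.4$. Hence $\mathbb E[\tau]\ge\mathrm{OPT}(L-\log2.4)$.*

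*(b) For every instance, some policy is $\delta$-PAC on all instances and has $\mathbb E[\tau]\le\mathrm{OPT}(L^+)+1$ on that instance.*

**Corollary 5.1.** *On every instance, every $\delta$-PAC policy $\pi$ satisfies*
$$\mathbb E_{\text{LUCB-R}}[\tau]\le2\,\mathbb E_\pi[\tau]+O\Big(T^*\big(\sqrt{L\log R}+\log R\big)\Big),$$
*with a universal constant. LUCB-R is 2-competitive, and 2 is the optimal competitive ratio.*

We next make $T^*$ explicit. For $i\in A_t\setminus\{i_t^*\}$, let $\Delta_t(i)=\mu_t(i_t^*)-\mu_t(i)$. Let $\Delta_t(i_t^*)$ be the smallest of these gaps. Write $\mathcal T^+(i)$ for the trials in which $i$ is shortlisted and loses, and $\mathcal T^-(i)$ for those in which it wins. Define
$$H^\pm(i)=\max\Big\{\sum_r\Delta_{t_r}(i)^{-2}:\ t_1<t_2<\cdots\text{ in }\mathcal T^\pm(i),\ \ \eta^\pm_{t_{r-1},t_r}(i)\ge\Delta_{t_r}(i)\text{ for }r\ge2\Big\},$$
where the empty sum is zero. An arm is thus charged again whenever its accumulated discrepancy reaches its current gap. Put $H=\sum_i\big(H^+(i)+H^-(i)\big)$.

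**Theorem 5.2.** *For every sequence of trials, $H\le T^*\le512H$.*

Without a warm start, the optimal cost therefore lies between $H\log\frac1{2.4\delta}$ and $O(H\log(kH/\delta))$. The results of this section are proved in Appendix D.

## 6 Examples

Take $A_t=A$, $V_t(i)=V>0$ and no warm start.

**Constant means.** Here $\eta^\pm_{s,t}=(t-s)V$, so
$$H=\sum_i\Delta_i^{-2}\left\lceil\frac{M}{\lceil\Delta_i/V\rceil}\right\rceil\asymp\sum_i\left(\frac1{\Delta_i^2}+\frac{M\min\{V,\Delta_i\}}{\Delta_i^3}\right).$$
This interpolates between (1.1) and the cost of one trial. The cubic term is an instance-dependent counterpart of the refresh cost of Sahu and Wells (2026).

**Rising and falling means.** Let every gap equal $\Delta$, with $MV+\Delta\le1$. Let all means move by $V$ per trial in the same direction, and put $E=\lceil M/\lceil\Delta/(2V)\rceil\rceil$. If the means rise, then $\eta^+_{s,t}=0$ and $\eta^-_{s,t}=2(t-s)V$. If they fall, the two discrepancies are exchanged. Hence
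$$H_{\rm rise}=\frac{k-1+E}{\Delta^2},\qquad H_{\rm fall}=\frac{1+(k-1)E}{\Delta^2}.$$
For $E\ge k$, these differ by a factor of order $k$, although the gaps and bias bounds are identical. When means rise, only the winner's evidence decays. When they fall, the evidence against every loser decays.

## 7 Conclusions

Knowing all future trials saves asymptotically at most half of the samples, and this bound is tight. A rule that only looks at the current trial achieves it, although the rule that is optimal for the current trial does not.

Our lower bound of 2 uses changing shortlists and a warm start. We have not determined the optimal ratio when $A_t=A$ throughout, or when there is no warm start. We have also not optimized the lower-order terms. The queue argument relies on bias bounds that add over time, and does not cover general pairwise bounds between trials.

## A Preliminaries

Realize the $r$-th sample of arm $i$ as its mean at the time of sampling plus $\xi_{i,r}$, where the $\xi_{i,r}$ are independent standard normals. Let
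$$D_i(m)=\max\{\varphi(\xi_{i,1:m}),\varphi(-\xi_{i,1:m})\}.$$
Below, $N$ denotes the array of counts at the current moment, with $N_0=T_S$.

**Lemma A.1.** *If arm $i$ has $m$ samples at some moment of trial $t$, then for all $y$ and both signs,*
$$\Big|Z^\pm(i,y)-\sqrt{I^\pm_t(i,y;N)}\Big|\le D_i(m).$$

*Proof.* If $x$ is nondecreasing, then $\varphi(x)=\|x_+\|_2$. Indeed, $\langle w,x\rangle\le\|w\|_2\|x_+\|_2$ for $w\ge0$, and $x_+\in K_m$.

Now $y\mathbf 1-X-b=x-\xi_{i,1:m}$, where $x_r=y-\mu_t(i)-\eta^+_{s_r,t}(i)$. This vector $x$ is nondecreasing, so $\varphi(x)^2=I_t^+(i,y;N)$. Subadditivity of $\varphi$ gives the claim for $Z^+$. For $Z^-$, write $X-b-y\mathbf 1=x+\xi_{i,1:m}$ with $x_r=\mu_t(i)-y-\eta^-_{s_r,t}(i)$, and argue in the same way. ∎

For an integer $p\ge1$ and $u\ge0$, let $\mathcal G_p(u)$ be the event that
$$\sqrt{D_i(m)^2+D_j(m')^2}\le\gamma(p)+\sqrt{2u}$$
whenever $i\ne j$ and $m-T_S(i),\ m'-T_S(j)\in\{0,\dots,p-1\}$. This event involves neither $t$ nor $y$, so we need no union bound over trials.

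**Lemma A.2.** $\mathbb P(\mathcal G_p(u)^c)\le e^{-u}/(400p^2)$.

*Proof.* The cone $K_m$ has statistical dimension $\mathbb E[\varphi(\xi_{i,1:m})^2]=\frac12\sum_{r\le m}1/r$ (Amelunxen et al., 2014). Thus $\mathbb E[D_i(m)^2]\le\sum_{r\le m}1/r\le g$, where $g=g(p)$.

The variable $(D_i(m)^2+D_j(m')^2)^{1/2}$ is a 1-Lipschitz function of independent standard normals, with mean at most $\sqrt{2g}$. We have $\gamma(p)=\sqrt{2g}+\sqrt{8g}$. By Gaussian concentration, each required inequality therefore fails with probability at most $e^{-4g-u}\le e^{-u}(ekp)^{-4}$. There are at most $k^2p^2/2$ inequalities, and $2e^4k^2\ge400$. ∎

**Lemma A.3.** *For $\Lambda,x\ge0$, we have $0\le\mathrm{OPT}(\Lambda+x)-\mathrm{OPT}(\Lambda)\le xT^*$. In particular, $\mathrm{OPT}(\Lambda)\le\Lambda T^*$. If $T_S(i)=\lceil\theta(i)L\rceil$, then*
$$|\mathrm{OPT}(\Lambda)-LT_\theta^*|\le(|\Lambda-L|+1)T^*.$$

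*Proof.* The left side of (2.1) is linear in $n$. Adding $x$ times an allocation that attains $T^*$ raises the level by $x$, which proves the first claim.

Replacing $n_0=T_S$ by $n_0=\theta L$ lowers the left side of (2.1) by at most 2 for $y\in[0,1]$. Hence $\mathrm{OPT}(L)\le LT_\theta^*\le\mathrm{OPT}(L+1)$. The last claim now follows from the first. ∎

## B Proofs of Proposition 3.1 and Theorem 3.1

*Proof of Proposition 3.1.* Let $\mu_t(1)=1$ and $V_t(1)=1$. For $i\ne1$, let $\mu_t(i)=V_t(i)=0$. Put $\kappa=\sqrt{k-1}$, and measure samples in units of $2L$.

In any trial, let $a$ be the amount of new samples of arm 1, and let $m_i$ be the cumulative amount for arm $i$. Old samples of arm 1 contribute nothing for $y\in[0,1]$. Minimizing over $y$ turns (2.1) into $1/a+1/m_i\le1$.

Under these constraints, $a+\sum_{i\ne1}m_i$ has the unique minimizer $a=1+\kappa$, $m_i=1+1/\kappa$. This is the myopic choice in trial 1. In later trials the objective changes only by a constant, and the same point remains available. The myopic cost is therefore $(1+\kappa)^2+(M-1)(1+\kappa)$.

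The choice $a=1+\kappa/\sqrt M$, $m_i=1+\sqrt M/\kappa$ is also feasible, and costs $(\sqrt M+\kappa)^2$. Every feasible allocation costs at least $M$. The ratio thus tends to $1+\kappa$. ∎

In online fractional vertex cover, edges on a known vertex set $U$ arrive one at a time. An algorithm maintains a coordinatewise nondecreasing vector $x\in[0,1]^U$ with $x_u+x_v\ge1$ on every edge seen so far. We use the following result.

**Theorem (Tang and Zhang, 2026, Theorem 1).** *For every deterministic algorithm of this kind and every $\varepsilon>0$, there is a finite edge sequence, forming a bipartite graph, on which the ratio of the final $\sum_ux_u$ to the size of a minimum vertex cover is at least $2-\varepsilon$.*

*Proof of Theorem 3.1.* Suppose a family is $\rho$-competitive with $\rho<2$. Choose $\varepsilon\in(0,1/2)$ with $\rho'=\rho/(1-2\varepsilon)^2<2$. We construct a vertex cover algorithm with ratio $\rho'$.

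Given $U$, create arms $u^+$ and $u^-$ for each $u\in U$. Their means are 1 and 0, respectively, in all trials including trial 0. For every arm, set $\theta=2/\varepsilon^2$, $V_1=1/2$, and $V_t=0$ for $t\ge2$. A sequence $\sigma$ of distinct edges defines an instance in which each edge $\{u,v\}$ produces two trials, with shortlists $\{u^+,v^-\}$ and $\{v^+,u^-\}$.

Consider the shortlist $\{u^+,v^-\}$, with offline size $n_0$ per arm and cumulative online amounts $a$ and $a'$. For $y\in[0,1]$, constraint (2.1) reads
$$n_0(y-\tfrac12)^2+a(1-y)^2+a'y^2\ge2\Lambda.\tag{B.1}$$

Let $C$ be a minimum vertex cover of $\sigma$. In trial 1, allocate $8/(1-2\varepsilon)^2$ to each of the two arms of every vertex in $C$. Then (B.1) holds with $n_0=\theta$ and $\Lambda=1$. The first term suffices if $|y-\frac12|\ge\varepsilon$, and the term of a covered arm suffices otherwise. Hence
$$T_\theta^*\le16|C|/(1-2\varepsilon)^2.$$

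Let $m_\delta(\sigma,i)$ be the expected number of online pulls of arm $i$ on this instance, divided by $8L$. These numbers are bounded as $\delta\to0$, and there are finitely many $\sigma$ on $U$. Along some sequence $\delta\to0$, they therefore all converge to limits $m(\sigma,i)$. The limits have three properties.

- They do not decrease when $\sigma$ is extended, since a policy cannot see later trials.
- For each edge $\{u,v\}$ of $\sigma$, we have $m(\sigma,u^+)+m(\sigma,v^-)\ge1$, and likewise with $u$ and $v$ exchanged. This follows from Theorem 5.1(a) and (B.1) at $y=1/2$.
- Their sum is at most $\rho T_\theta^*/8\le2\rho'|C|$.

After seeing $\sigma$, and ignoring repeated edges, output
$$x_u=\min\big\{1,\tfrac12\big(m(\sigma,u^+)+m(\sigma,u^-)\big)\big\}.$$
This is a deterministic online fractional vertex cover of weight at most $\rho'|C|$. The construction works for every $U$, which contradicts the cited theorem. ∎

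## C Proof of Theorem 4.1

The correctness argument and Lemmas C.1 and C.2 remain valid if extra pulls are inserted between rounds.

**Correctness.** By Lemma A.2, all the events $\mathcal G_p(L)$ hold together with probability at least $1-\delta$. Assume that they do. Suppose $\mu_t(j)>\mu_t(h)$ for some $j\in A_t$. At $y=\mu_t(h)$, both $I_t^-(h,y;N)$ and $I_t^+(j,y;N)$ vanish. Lemma A.1 then gives $Z(h,j)\le\gamma+\sqrt{2L}$, so $h$ is not recommended.

**Queues.** Fix an allocation $n$. At any moment of trial $t$, define
$$Q(i)=\max\Big\{0,\ \max_{1\le s\le t}\sum_{u=s}^t\big(n_u(i)-N_u(i)\big)\Big\}.$$
Call arm $i$ *behind* if $Q(i)\ge1$.

**Lemma C.1.**

*(a) At most $\sum_{t\ge1}n_t(i)$ pulls of arm $i$ occur while it is behind.*

*(b) If $i$ is not behind, then $I_t^\pm(i,y;N)\ge I_t^\pm(i,y;n)-1$ for all $y\in[0,1]$.*

*Proof.* (a) The queue starts at zero and grows by $n_t(i)$ when trial $t$ begins. Each pull replaces $Q(i)$ by $(Q(i)-1)_+$. A pull made while the arm is behind therefore removes a full unit.

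(b) For $1\le s\le t$, let $c_s$ be the coefficient of $n_s(i)$ in $I_t^\pm(i,y;n)$. Since $\eta^\pm_{s,t}(i)$ is nonnegative and nonincreasing in $s$, we have $0\le c_1\le\dots\le c_t\le1$. Set $c_0=0$. The offline terms cancel, and summation by parts gives
$$I_t^\pm(i,y;n)-I_t^\pm(i,y;N)=\sum_{s=1}^t(c_s-c_{s-1})\sum_{u=s}^t\big(n_u(i)-N_u(i)\big)\le c_tQ(i)\le1.\qquad∎$$

For real $P\ge1$, put
$$\Lambda_P=\tfrac12\big(\sqrt{2L}+3\gamma(P)\big)^2=\big(\sqrt L+9\sqrt{g(P)}\big)^2.$$

**Lemma C.2.** *Let $n$ be feasible at level $\Lambda_P$. Suppose a round begins with counter $p\le P$ and $\mathcal G_p(0)$ holds. Then one of the two pulled arms is behind.*

*Proof.* Write $\gamma=\gamma(p)$ and $i^*=i_t^*$. Since $\gamma(P)\ge\gamma$ and $\gamma^2\ge18$,
$$\Lambda_P-1>4\gamma^2,\qquad2\Lambda_P-2>(\sqrt{2L}+2\gamma)^2.\tag{C.1}$$
Also, $I_t^\pm(i,\mu_t(i);N)=0$. Hence Lemma A.1 and (4.1) give $\mathrm{LCB}(i)\le\mu_t(i)\le\mathrm{UCB}(i)$ for every $i$. Suppose that neither pulled arm is behind.

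*A round of step 2.* The function $y\mapsto I_t^-(i^*,y;n)$ is continuous and vanishes at $\mu_t(i^*)$. By (2.1), it is at least $2\Lambda_P$ at the mean of any other shortlisted arm. It therefore equals $\Lambda_P$ at some $y_0\in[0,\mu_t(i^*)]$. By (2.1) again, $I_t^+(j,y_0;n)\ge\Lambda_P$ for every $j\in A_t\setminus\{i^*\}$.

At least one $j\in\{h,l\}$ differs from $i^*$. Lemmas C.1(b) and A.1, together with (C.1), give
$$Z^+(j,y_0)\ge\sqrt{\Lambda_P-1}-\gamma>\gamma.$$
By (4.1),
$$\mathrm{UCB}(l)\le\mathrm{UCB}(j)<y_0\le\mu_t(i^*)\le\mathrm{UCB}(i^*).$$
This forces $h=i^*$. Since $h$ is not behind, the same calculation gives $Z^-(h,y_0)>\gamma$. Thus $\mathrm{LCB}(h)>y_0>\mathrm{UCB}(l)$, contrary to the condition of step 2.

*A round of step 3.* Here $\mathrm{LCB}(h)>\mathrm{UCB}(l)$, so $h=i^*$. By Lemma C.1(b),
$$I_t^-(h,y;N)+I_t^+(j,y;N)\ge2\Lambda_P-2$$
for $y\in[0,1]$. The remark after (2.1) extends this to all $y$. Lemma A.1 and the triangle inequality in $\mathbb R^2$ now give
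$$Z(h,j)\ge\sqrt{2\Lambda_P-2}-\gamma>\sqrt{2L}+\gamma,$$
contrary to the condition of step 3. ∎

**Expected cost.** Let $F=\sum_{p\ge1}\mathbf 1\{\mathcal G_p(0)^c\}$. By Lemma A.2, $\mathbb E[F]\le1/200$.

Apply Lemmas C.1(a) and C.2 to an optimal allocation at level $\Lambda_P$. Distinct rounds have distinct counters, so at most $\mathrm{OPT}(\Lambda_P)+F$ rounds begin with $p\le P$. On every sample path,
$$\min\{\tau,P\}\le2\,\mathrm{OPT}(\Lambda_P)+2F\qquad\text{for all }P\ge1.\tag{C.2}$$

Set $P_0=(7R)^2$. We have
$$g(P)\le\log\big(ek(1+T_{\max})\big)+\log P\le k(1+T_{\max})+\sqrt P.$$
For $P\ge P_0$, Lemma A.3 therefore gives
$$2\,\mathrm{OPT}(\Lambda_P)\le T^*\big(4L+324g(P)\big)\le1.62R\,(1+\sqrt P)\le P/2.\tag{C.3}$$

Since $F$ is finite almost surely, letting $P\to\infty$ in (C.2) and (C.3) shows that $\tau$ is finite almost surely. If $\tau>P_0$, taking $P=\tau$ gives $\tau\le4F$. Otherwise, taking $P=P_0$ gives $\tau\le2\,\mathrm{OPT}(\Lambda_{P_0})+2F$. Hence $\mathbb E[\tau]\le2\,\mathrm{OPT}(\Lambda_{P_0})+1$.

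Finally, $T^*\ge1$ because all gaps are at most 1. Thus $g(P_0)\le\log(49eR^3/200)\le3\log R$. Since $9\sqrt3<16$, we obtain $\Lambda_{P_0}\le L^+$. ∎

## D Proofs for Section 5

*Proof of Theorem 5.1(a).* Let $\bar n_t(i)=\mathbb E[N_t(i)]$. Fix $t$, write $i^*=i_t^*$, and take $j\in A_t\setminus\{i^*\}$. Choose $y$ and $\varepsilon>0$ with $\mu_t(j)<y<y+\varepsilon<\mu_t(i^*)$. Extend $V_{s,t}$ symmetrically to $s>t$. Define an alternative instance that changes only two arms:
$$\tilde\mu_s(j)=\max\{\mu_s(j),\,y+\varepsilon-V_{s,t}(j)\},\qquad
\tilde\mu_s(i^*)=\min\{\mu_s(i^*),\,y+V_{s,t}(i^*)\}.$$
These means lie in $[0,1]$. They satisfy the same bias bounds, because pointwise maxima and minima preserve bounds on increments. Moreover, $\tilde\mu_t(j)>\tilde\mu_t(i^*)$.

Observe the policy until trial $t$ ends or $q$ pulls have been made. By the chain rule, the KL divergence from the original law of this history to the alternative law is at most
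$$\tfrac12\big[I_t^-(i^*,y;\bar n)+I_t^+(j,y+\varepsilon;\bar n)\big].\tag{D.1}$$
Consider the event that this history includes the recommendation of $i^*$ in trial $t$. Its alternative probability is at most $\delta$. Its original probability has a limit of at least $1-\delta$ as $q\to\infty$.

By data processing, (D.1) is at least the binary divergence $d(1-\delta,\delta)$. This is at least $\log(1/(2.4\delta))$ (Kaufmann et al., 2016). Let $\varepsilon\to0$, and extend to the endpoints in $y$ by continuity. ∎

*Proof of Theorem 5.1(b).* Let $n$ be optimal for the given instance at level $\Lambda_{P_0}$, with $n_t=0$ for $t>M$. At the start of each trial, pull every arm until it is not behind $n$, and then run LUCB-R. This rule uses only the fixed array $n$ and the observed history. It is $\delta$-PAC on all instances by the correctness argument of Appendix C.

On the given instance, Lemma C.1(a) bounds the number of extra pulls by $\mathrm{OPT}(\Lambda_{P_0})$. No arm is behind $n$ when a round begins. If $\tau\le P_0$, Lemma C.2 therefore gives $\tau\le\mathrm{OPT}(\Lambda_{P_0})+2F$.

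For $P\ge P_0$, the proof of (C.2), together with (C.3), gives
$$\min\{\tau,P\}\le\mathrm{OPT}(\Lambda_{P_0})+2\,\mathrm{OPT}(\Lambda_P)+2F\le3P/4+2F.$$
So $\tau$ is finite almost surely, and $\tau>P_0$ implies $\tau\le8F$. Taking expectations proves the claim. ∎

*Proof of Corollary 5.1.* We have $L^+-(L-\log2.4)=O(\sqrt{L\log R}+\log R)$. The inequality follows from Theorems 4.1 and 5.1(a) and Lemma A.3.

If $T_S(i)=\lceil\theta(i)L\rceil$, then $\log R=O(\log L)$ as $\delta\to0$. By Lemma A.3, both $\mathrm{OPT}(L^+)/L$ and $\mathrm{OPT}(L-\log2.4)/L$ tend to $T_\theta^*$. Thus LUCB-R is 2-competitive, and Theorem 3.1 excludes every smaller ratio. ∎

*Proof of Theorem 5.2.* Throughout, $n_0=0$ and $\Lambda=1$.

*Lower bound.* Let $n$ be feasible and let $t\in\mathcal T^\pm(i)$. Evaluate (2.1) at the winner's mean if $i$ loses, and at the runner-up's mean if $i$ wins. This gives
$$\sum_{s\le t}n_s(i)\big(\Delta_t(i)-\eta^\pm_{s,t}(i)\big)_+^2\ge2.$$
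Take a sequence that attains $H^\pm(i)$, and set $t_0=0$. For $t=t_r$, the terms with $s\le t_{r-1}$ vanish, so
$$\sum_{t_{r-1}<s\le t_r}n_s(i)\ge2\Delta_{t_r}(i)^{-2}.$$
Hence $\sum_sn_s(i)\ge2\max\{H^+(i),H^-(i)\}\ge H^+(i)+H^-(i)$. Summing over $i$ gives $T^*\ge H$.

*Upper bound.* We use a Vitali covering argument. Fix an arm and a sign, and drop them from the notation. Put $c_t=\eta_{0,t}$, and let $J_t=(c_t-\Delta_t,c_t]$ for $t\in\mathcal T$. The sequence $c_t$ is nondecreasing, and $\eta_{s,t}=c_t-c_s$. For $s<t$, the intervals $J_s$ and $J_t$ are therefore disjoint exactly when $\eta_{s,t}\ge\Delta_t$.

Scan the intervals in order of increasing length, keeping each one that misses all those already kept. The kept indices $f$ satisfy $\sum_f\Delta_f^{-2}\le H^\pm(i)$. Assign each $t$ to a pair $(f,q)$, with $f$ kept and $q\ge0$ an integer, such that
$$J_t\cap J_f\ne\emptyset,\qquad d\le\Delta_t<2d,\qquad\text{where }d=2^q\Delta_f.$$
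Then $c_t\in(c_f-d,c_f+2d)$. Cut this range into 12 cells of length $d/4$, and group the trials assigned to $(f,q)$ by the cell containing $c_t$.

In the earliest trial $s$ of each nonempty group, allocate $32/d^2$ samples to the arm. Every $t$ in that group has $\eta_{s,t}\le d/4$, so
$$\frac{32}{d^2}\Big(\frac{\Delta_t}2-\eta_{s,t}\Big)_+^2\ge2.$$
The total cost for this arm and sign is at most
$$\sum_f\sum_{q\ge0}\frac{12\cdot32}{4^q\Delta_f^2}\le512H^\pm(i).$$

Add these allocations over all arms and both signs. In trial $t$, each loser $j$ then has $I_t^+(j,y;n)\ge2$ for all $y\ge\mu_t(j)+\Delta_t(j)/2$. The winner has $I_t^-(i_t^*,y;n)\ge2$ for all $y\le\mu_t(i_t^*)-\Delta_t(i_t^*)/2$. Since $\Delta_t(i_t^*)\le\Delta_t(j)$, these two ranges cover $\mathbb R$. The allocation is feasible and costs at most $512H$. ∎
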